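# Beyond Positive Semidefinite Kernels: Certifying Periodic Finite-Range DPPs and Approximating Low-Rank DPPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix defines a determinantal point process (DPP) only if exponentially many determinants are nonnegative. Scalable methods for nonsymmetric DPPs ensure this by using positive semidefinite kernels, and Gartrell et al. (2021) asked how to cover the remaining valid kernels. We answer this question, up to arbitrarily small error, for two classes of real kernels.

Our main result is an existence criterion for periodic, finite-range marginal kernels $K$ on $\mathbb Z^d$. If $d\ge2$ and $K$ is irreducible, then $K$ is valid if and only if some exponential conjugate of $I-2K$ expands no nonzero bounded vector entrywise by a factor greater than one. Strict validity is equivalent to a test on one finite box. In every dimension, we obtain an algorithm that generates only valid kernels and whose outputs are dense among the valid periodic finite-range kernels. After any positive amount of independent noise, every such DPP has strong spatial mixing and admits linear-time approximate MAP inference, with constants depending on the kernel, noise and accuracy.

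We also show that every valid rank-$k$ likelihood kernel is within total variation $\varepsilon$ of one built from a valid core of size $(2k/\varepsilon)^{O(k)}$, for any number of items.

## 1 Introduction

DPPs are widely used to model random subsets, from shopping baskets to spatial patterns. Nonsymmetric kernels allow items to attract as well as repel (Gartrell et al., 2019). Efficient algorithms are known for learning (Gartrell et al., 2021), sampling (Alimohammadi et al., 2021; Han et al., 2022) and approximate MAP inference (Anari & Vuong, 2022). These works assume that the likelihood kernel $L$ is positive semidefinite (PSD), meaning $L+L^\top\succeq0$. A probability distribution requires only that $L$ be a $P_0$-matrix, that is, have nonnegative principal minors. Gartrell et al. (2021) left open the problem of covering the rest of $P_0$ in a tractable way.

The PSD restriction costs modeling power. A valid kernel can describe a bundle of any number of items that are always bought together, while a PSD kernel limits the total attraction at each item (Section 2).

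The obstacle is certifying validity. For symmetric kernels, the theorem of Macchi (1975) and Soshnikov (2000) reduces it to a spectral condition. Borodin (2009) noted the lack of other characterizations of comparable breadth, and Lytvynov (2013) later treated $J$-Hermitian kernels. Without symmetry, the criteria of Maunoury (2015) and Poinas (2024) quantify over all minors or all test vectors. On an infinite ground set, such conditions can refute a kernel in finite time but give no procedure for confirming one. Even testing whether a finite matrix has positive principal minors is coNP-complete (Coxson, 1994), so some structure is needed.

We make the following contributions.

**Validity.** For irreducible periodic finite-range marginal kernels in dimension $d\ge2$, we prove an existence criterion with no symmetry or sign assumption (Theorem 1). Strict validity forces exponential decay of all the resolvents that govern conditioning, after one common change of scale, and it therefore has a finite certificate. On the line this criterion fails, and we give a different certificate (Proposition 1). Together these yield a generative method with dense range in every dimension (Theorem 2).

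**Inference.** Every strictly valid periodic finite-range kernel has strong spatial mixing. For a fixed kernel, this gives approximate likelihoods and samples in nearly linear time, and approximate MAP inference in linear time (Theorem 3).

**Decomposition.** We give a decomposition that approximates every rank-$k$ $P_0$ kernel in total variation, and whose validity depends only on a core of size independent of the number of items (Theorem 4).

## 2 Background

On $M$ items, a $P_0$-matrix $L$ defines the distribution $\mathbb P_L(Y)=\det(L_Y)/\det(I+L)$. Its *marginal kernel* $K=L(I+L)^{-1}$ satisfies $\Pr(S\subseteq Y)=\det(K_S)$. A real matrix $K$ on a countable ground set is *valid* if some random subset $Y$ has these inclusion probabilities. Throughout, we write
$$W=I-2K.$$
Put $\sigma_u=1$ if $u\in Y$ and $\sigma_u=-1$ otherwise. By inclusion–exclusion, a pattern $\sigma$ on a finite set $\Lambda$ has probability
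$$\Pr(\sigma)=2^{-|\Lambda|}\det\big(I-\operatorname{diag}(\sigma)W_\Lambda\big).\tag{1}$$
These numbers are consistent as $\Lambda$ varies, so $K$ is valid exactly when they are all nonnegative.

**What PSD kernels miss.** The kernel $L$ is PSD exactly when $\|W\|_2\le1$. Since $\operatorname{Cov}(\sigma_u,\sigma_v)=-W_{uv}W_{vu}$ for $u\ne v$, a PSD model satisfies $\sum_{v\ne u}|\operatorname{Cov}(\sigma_u,\sigma_v)|\le1$.

In contrast, take the $q\times q$ matrix $W_{ij}=\operatorname{sign}(j-i)$. Its principal minors are $1$ in even sizes and $0$ in odd sizes. By (1), it selects all items or none, with equal probability. The covariance sum is then $q-1$.

**Local kernels.** Let $V=\mathbb Z^d\times\{1,\dots,q\}$, so that each item has a location and a type. In expressions such as $u-v$ and $u_1$, an item stands for its location, and $|\cdot|$ is the maximum norm.

A matrix on $V$ has *range* $r\ge1$ if its $(u,v)$ entry vanishes whenever $|u-v|>r$. We call it *local* if it is real, has finite range, and is invariant under translations. Other periods are included by enlarging $q$. It is *irreducible* if the directed graph of its nonzero entries is strongly connected.

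**Witnesses.** A *witness* for a matrix $A$ is a nonzero real vector $x$ such that
$$|x_u|\le|(Ax)_u|\qquad\text{for every }u.$$
A witness is *finite* if its support is finite, and $A$ is *safe* if it has no finite witness. With $\sup\emptyset=0$, define
$$\rho(A)=\sup\{\lambda>0:A/\lambda\text{ has a finite witness}\},$$
and define $\rho_\infty(A)$ in the same way using bounded witnesses. For finite matrices, $\rho$ is the sign-real spectral radius of Rump (1997).

A *gain matrix* is a finitely supported diagonal matrix $D$ with entries in $[-1,1]$. The determinant $\det(I-DA)$ is computed on the support of $D$. The next lemma restates known facts about finite matrices (Rump, 1997; Poinas, 2024, Theorem 2.1). All proofs are in Appendix A.

**Lemma 1.** *A matrix $A$ is safe if and only if $\det(I-DA)>0$ for every gain matrix $D$. A kernel $K$ is valid if and only if $\rho(W)\le1$.*

For symmetric kernels $\rho(W)=\|W\|_2$, which recovers the condition $0\preceq K\preceq I$.

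We call $K$ *strictly valid* if $\rho(W)<1$. Equivalently, $sW$ is safe for some $s>1$. Replacing each $\sigma_u$ by a fair coin, independently with probability $\varepsilon$, changes $W$ to $(1-\varepsilon)W$. **Thus every valid kernel becomes strictly valid under any positive amount of noise.**

## 3 An existence criterion and a generative method

We begin by showing that a margin in the noise direction protects against all small short-range perturbations, uniformly over the infinite ground set.

**Lemma 2.** *Let $W$ be local and irreducible with range $r$, and fix $R\ge r$ and $s>1$. There is $\eta>0$ with the following property. Let $A,A'$ be real matrices of range $R$, not necessarily periodic, whose entries are within $\eta$ of those of $W$. If $A$ has a finite (respectively, bounded) witness, then so does $sA'$.*

*In particular, if $\rho(W)<1$, then for small enough $\eta$ every such $A$ is safe.*

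For safe $W$, define the *Green's function* and the *tilt* by $\theta\in\mathbb R^d$ as
$$G_D=(I-DW)^{-1}D,\qquad A^\theta_{uv}=e^{\theta\cdot(u-v)}A_{uv}.$$
Tilting is the imaginary gauge transformation of Hatano & Nelson (1996). It preserves principal minors and $\rho$, but it can change $\rho_\infty$.

A local matrix $A$ passes the *box test of radius $n$* if no $x\in[-1,1]^V$ satisfies both of the following:

- $|x_o|=1$ for some item $o$ located at the origin;
- $|x_u|\le|(Ax)_u|$ whenever $|u|\le n$.

After enumerating signs, this test consists of finitely many linear programs.

**Theorem 1.** *Let $d\ge2$, and let $W=I-2K$ be local and irreducible. Then*
$$\rho(W)=\min_{\theta\in\mathbb R^d}\rho_\infty(W^\theta).\tag{2}$$
*Hence $K$ is valid if and only if $\rho_\infty(W^\theta)\le1$ for some $\theta$. Moreover, the following are equivalent.*

*(a) $K$ is strictly valid.*

*(b) $W$ is safe, and there are $\theta$ and $C,\gamma>0$ such that $|G_D^\theta(u,v)|\le Ce^{-\gamma|u-v|}$ for all gain matrices $D$ and all $u,v$.*

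*(c) For some $\theta$ with all $e^{\theta_j}$ rational, $W^\theta$ passes the box test of some radius.*

*(d) For some $\theta$, $W^\theta$ has no bounded witness.*

The main step is (a)$\Rightarrow$(b). If no tilt controlled all Green's functions, we could place translated configurations around a large loop whose total amplification exceeds one. Joining them by weak links would contradict Lemma 2.

The proof uses a resolvent version of the bridge decomposition of Hammersley & Welsh (1962). Formula (2) is analogous to the theorem of Berger & Wang (1992) on matrix products. Condition (c) is in the spirit of the finite-size conditions of Dobrushin & Shlosman (1987). Here, however, the finite-size condition holds for *every* strictly valid irreducible kernel.

The loop needs a second dimension, and so does the conclusion.

**Proposition 1.** *Let $d=1$.*

*(i) There is an irreducible local $W$ with $q=3$ and $\rho(W)<1$ such that every tilt $W^\theta$ has a bounded witness.*

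*(ii) There is an algorithm that, given a rational irreducible local $W$, halts if and only if $\rho(W)<1$.*

Combining the two certificates removes the restrictions on dimension and irreducibility.

**Theorem 2.** *Let $d,q,r\ge1$.*

*(i) There is an algorithm that computes $\rho(W)$ to any prescribed accuracy for every rational local $W$.*

*(ii) There is an algorithm that lists exactly the rational, strictly valid local kernels of range $r$. The closure of this list is the set of all valid local kernels of range $r$.*

One finite computation certifies a listed kernel on all finite subsets of $V$ at once.

## 4 MAP inference and sampling

Finite range makes distant items independent, but conditioning can couple them. We show that this coupling is exponentially weak.

**Theorem 3.** *Let $d\ge1$, and let $K$ be a strictly valid local kernel. There are $C,\gamma>0$ with the following property. Let $\sigma,\sigma'$ be patterns on finite sets not containing $u$ that specify the same items, with the same values, within distance $n$ of $u$. Then*
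$$\big|\Pr(u\in Y\mid\sigma)-\Pr(u\in Y\mid\sigma')\big|\le Ce^{-\gamma n}.\tag{3}$$
*Consequently, for the DPP restricted to a box of $M$ items and any $\delta\in(0,1)$:*

*(i) A log-likelihood with additive error $\delta$, or a sample with total variation error $\delta$, can be computed in $O_K(M\log^{3d}(2M/\delta))$ arithmetic operations.*

*(ii) For arbitrary item scores $h_u\in\mathbb R$, the objective $\log\Pr(Y)+\sum_{u\in Y}h_u$ can be maximized to additive error $\delta M$ in $O_{K,\delta}(M)$ operations. Under a cardinality constraint, $O_{K,\delta}(M^2)$ operations suffice.*

Strictness is needed for (3), even for symmetric kernels. Consider the valid tridiagonal kernel on $\mathbb Z$ with entries $\frac14,\frac12,\frac14$. It selects $n$ consecutive items with probability $(n+1)/4^n$. The conditional probability of the next item is $(n+2)/(4n+4)$, which converges only at rate $1/n$.

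## 5 A decomposition for low-rank $P_0$ kernels

We now turn to the low-rank setting of Gartrell et al. (2021). Consider
$$L'=BCB^\top,\tag{4}$$
where $C$ is an $N\times N$ $P_0$-matrix of rank at most $k$, and $B\in\mathbb R_{\ge0}^{M\times N}$ has at most one nonzero entry in each row. Each principal minor of $L'$ is zero or a nonnegative multiple of a principal minor of $C$, so $L'\in P_0$.

The matrix $B$ gives each item a category and a quality, and $C$ describes interactions between categories. Validity involves only the principal minors of $C$ of size at most $k$. Since $B^\top B$ is diagonal, the normalizer $\det(I+CB^\top B)$ costs $O(M+N^3)$ operations.

**Theorem 4.** *There is an absolute constant $c$ such that, for every $M\times M$ $P_0$-matrix $L$ of rank at most $k$ and every $\varepsilon\in(0,1)$, some kernel of the form (4) satisfies*
$$d_{\rm TV}(\mathbb P_L,\mathbb P_{L'})\le\varepsilon,\qquad N\le(ck^4/\varepsilon)^{2k+1}.$$
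*The core $C$ can be taken to be a principal submatrix of $L$.*

The proof groups items with similar conditional distributions, as in the regularity partitions of Lovász & Szegedy (2010). Choosing an actual item from each group preserves validity.

## 6 Conclusion

We have shown that the PSD restriction can be removed, at arbitrarily small error, for periodic finite-range marginal kernels and for low-rank likelihood kernels. In the first class, strict validity already implies a finite certificate and strong spatial mixing.

The results are structural. We give no bound on the time needed to find a certificate, our certificates do not cover the boundary $\rho(W)=1$, and our bound on the core size is exponential in $k$. Quantitative certificates, and locality imposed on $L$ rather than $K$, are natural next questions.

## A Proofs

### A.1 Proof of Lemma 1

A finite witness is the same as a nonzero solution of $x=DAx$ for some gain matrix $D$. Thus $A$ is safe exactly when $\det(I-DA)$ never vanishes. By continuity from $D=0$, it is then always positive.

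The determinant is affine in each entry of $D$. So by (1), $K$ is valid exactly when $\det(I-DW)\ge0$ for all $D$.

Suppose this holds, and let $0<t<1$. Form $D'$ by keeping each entry of $D$ independently with probability $t$. Then
$$\det(I-tDW)=\mathbb E\det(I-D'W)\ge\Pr(D'=0)>0.$$
Hence $tW$ is safe for all $t<1$, which means $\rho(W)\le1$. The converse follows by letting $t\uparrow1$. ∎

### A.2 Proof of Lemma 2

Color each item by its type and its location modulo $2R+1$. There are $Q=q(2R+1)^d$ colors, and each ball of radius $R$ contains exactly one item of each color.

Choose $b>0$ so that all nonzero entries of $W$ have modulus at least $2b$. Call $A$ *admissible* if it has range $R$ and its entries are within $b$ of those of $W$.

**Claim.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for every admissible $A$ and bounded $x$, some bounded $z$ satisfies, for all $u$,*
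$$|(Az)_u|\ge(1-\varepsilon)|(Ax)_u|,\qquad |z_u-x_u|\le\varepsilon|(Az)_u|,\qquad |(Az)_u|\ge c\max_{|v-u|\le R}|(Ax)_v|.\tag{5}$$
*If $x$ has finite support, so does $z$.*

*Proof of the claim.* Fix $\delta\in(0,1/2]$. We modify the vector in rounds, each using one color. Let $w$ be $A$ times the current vector. For each item $p$ of that color with $w_p\ne0$, choose $\tau_p$ from the $Q+1$ numbers
$$\delta(\delta/2)^j|w_p|,\qquad 0\le j\le Q,$$
so that no $u$ satisfies
$$\delta|w_u|<\tau_p|A_{up}|<2|w_u|.$$
This is possible because at most $Q$ items have $A_{up}\ne0$, and each excludes at most one candidate. Set $\tau_p=0$ if $w_p=0$. Add $\tau_p$ to coordinate $p$, simultaneously for all $p$ of this color.

Each $u$ is affected by only one $p$, so its new value is $w'_u=w_u+\tau_pA_{up}$. Whether $\tau_p|A_{up}|\le\delta|w_u|$ or $\tau_p|A_{up}|\ge2|w_u|$, we have
$$|w'_u|\ge\max\big\{(1-\delta)|w_u|,\ \tau_p|A_{up}|/2\big\}.$$
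In particular, $|w'_u|\ge c_0|w_p|$ whenever $W_{up}\ne0$, where $c_0=\min\{1,b(\delta/2)^{Q+1}\}$.

By irreducibility and periodicity, there is $\ell$ such that the graph of $W$ has a walk of length at most $\ell$ from $u$ to $v$ whenever $|u-v|\le R$. Sweep through all colors $\ell$ times, for $T=\ell Q$ rounds, and let $z$ be the result.

Every intermediate value satisfies $|w_u|\le(1-\delta)^{-T}|(Az)_u|$. Therefore
$$|z_u-x_u|\le T\delta(1-\delta)^{-T}|(Az)_u|.$$
For small $\delta$ this gives the first two inequalities. Following a walk backward, one edge per sweep, gives the third with $c=c_0^\ell(1-\delta)^T$. Every round preserves boundedness and finite support, which proves the claim.

Now take $\eta\le b$. Let $A_j$ have the rows of $A$ on the first $j$ colors and the rows of $A'$ elsewhere. All these matrices are admissible. We show that, for $1\le\lambda\le s$, a witness $x$ for $\lambda A_j$ yields a witness of the same kind for $s^{1/Q}\lambda A_{j-1}$.

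Put $w=A_{j-1}x$ and $m_u=\max_{|v-u|\le R}|w_v|$. If $u$ does not have color $j$, then $|x_u|\le\lambda|w_u|$. If it does, no other item within distance $R$ has color $j$, and so
$$|x_u|\le\lambda|w_u|+2s\eta\big(|x_u|+Qs\,m_u\big).$$
This inequality therefore holds for all $u$. When $2s\eta<1$, it shows that $w\ne0$.

Apply the claim to $A_{j-1}$ and $x$. The resulting $z$ is nonzero, and (5) gives
$$|z_u|\le\left(\frac{\lambda/(1-\varepsilon)+2s^2Q\eta/c}{1-2s\eta}+\varepsilon\right)|(A_{j-1}z)_u|.$$
Choose first $\varepsilon$ and then $\eta$ so that the factor is at most $s^{1/Q}\lambda$ for all $\lambda\in[1,s]$. Then $Q$ steps lead from $A_Q=A$ to $sA_0=sA'$.

For the last statement of the lemma, take $A'=W$ and choose $s>1$ with $sW$ safe. ∎

### A.3 Proof of Theorem 1

**(a)$\Rightarrow$(b).** By Lemma 2, there is $\eta>0$ such that $W+E$ is safe whenever $E$ has range $3r$ and entries of modulus at most $\eta$. Choose $\gamma>0$ with $(e^{\gamma r}-1)\max_{u,v}|W_{uv}|\le\eta$.

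A *bridge* consists of a gain matrix $D$, items $u,v$, and an orientation $\omega\in\{\pm1\}$, such that $G_D(u,v)\ne0$, $\omega(v_1-u_1)\ge0$, and
$$\operatorname{supp}D\subseteq\{z:\min(u_1,v_1)-r<z_1<\max(u_1,v_1)+r\}.$$
It starts at $u$ and ends at $v$. Its *step* and *weight* are
$$y=v-u+3r\omega e_1,\qquad a=\log\big(\eta|G_D(u,v)|\big)+\gamma|v-u|.$$
Both are invariant under translation. A single item with gain $1$ is a bridge of either orientation.

*Step 1: a separated loop has negative total weight.* Consider bridges $(D_i,u_i,v_i)$, indexed cyclically by $i=1,\dots,m$ with $m\ge2$. Suppose their supports are pairwise at distance greater than $r$, and $|v_i-u_{i+1}|\le3r$. Put $D=\sum_iD_i$. On the support of $D$, the matrix $W$ is block diagonal.

In block $i$, multiply the entry $(z,z')$ by $e^{\gamma(|z'-u_i|-|z-u_i|)}$. This diagonal similarity changes entries by at most $\eta$, and it replaces $G_{D_i}(u_i,v_i)$ by
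$$g_i=e^{\gamma|v_i-u_i|}G_{D_i}(u_i,v_i).$$
Next insert an entry $t_i\in[-\eta,\eta]$ at each position $(v_i,u_{i+1})$. The resulting matrix $W'$ is safe. By the matrix determinant lemma,
$$\det(I-DW')=\Big(1-\prod_it_ig_i\Big)\prod_i\det(I-D_iW).$$
This is nonzero for every choice of the $t_i$. Hence $\prod_i\eta|g_i|<1$, that is, $\sum_ia_i<0$.

*Step 2: any finite list of bridges with $\sum_i y_i=0$ has $\sum_i a_i\le0$.* Let $Z$ be the sum of the steps with orientation $+1$. For a nonempty list $Z_1>0$, and the other steps sum to $-Z$. For positive integers $N,H$, form a loop from four parts.

1. Starting at the origin, run $N$ times through the bridges of orientation $+1$. Translate each one to start at the previous starting location plus the previous step. The next starting location is then $NZ$.
2. Place single-item bridges at $NZ+3rhe_2$ for $h=0,\dots,H$.
3. Starting at $NZ+3rHe_2-3re_1$, run $N$ times through the bridges of orientation $-1$ in the same way. The next starting location is then $3rHe_2-3re_1$.
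4. Place single-item bridges at $3rhe_2-3re_1$ for $h=H,\dots,0$.

Each bridge ends at distance $3r$ from the start of the next, including at the end of the loop.

We check separation. Within part 1, and within part 3, the supports are separated by more than $r$ in the first coordinate. Both parts lie in the strip $-r<z_1<NZ_1-2r$, so they are separated from parts 2 and 4.

Part 1 stays within a distance independent of $N$ and $H$ of the line $\mathbb RZ$. Part 3 does the same for the line $3rHe_2+\mathbb RZ$. Since $Z_1\ne0$, one sufficiently large $H$ separates these two parts for every $N$.

Step 1 now gives $N\sum_ia_i+O(H)<0$. Letting $N\to\infty$ proves the assertion.

*Step 3: one tilt controls all bridges.* Consider the inequalities $\theta\cdot y\ge a$, one for each bridge. If a finite subfamily were infeasible, Farkas' lemma would give $n_i\ge0$ with $\sum n_iy_i=0$ and $\sum n_ia_i>0$. The steps are integer vectors, so the $n_i$ can be chosen to be integers. Repeating bridges with these multiplicities contradicts Step 2.

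Some finite set of steps positively spans $\mathbb R^d$. Indeed, single items give $\pm3re_1$. If $u\ne v$ and $W_{uv}\ne0$, a small gain $t$ on $\{u,v\}$ gives $G_D(u,v)=t^2W_{uv}+O(t^3)\ne0$, and hence a bridge. The corresponding displacements $v-u$ positively span $\mathbb R^d$ by irreducibility.

The inequalities for this finite set define a compact region. By the finite intersection property, one $\theta$ satisfies all the inequalities. Thus every bridge obeys
$$|G_D^\theta(u,v)|\le\eta^{-1}e^{3r|\theta_1|}e^{-\gamma|u-v|}.\tag{6}$$

*Step 4: from bridges to all Green's functions.* In this step all matrices are tilted by $\theta$, and we omit the superscript. We use the submultiplicative norms
$$\|A\|_{(\alpha)}=\sup_u\sum_v|A_{uv}|e^{\alpha|u-v|}.$$
If $\Pi$ is a coordinate projection and $D'=(I-\Pi)D$, then
$$G_D-G_{D'}=(I+G_{D'}W)\,\Pi\,G_D=G_D\,\Pi\,(I+WG_{D'}).\tag{7}$$
For the first identity, multiply $G_D=D+DWG_D$ on the left by $I-\Pi$ and solve for $(I-\Pi)G_D$. The second follows in the same way from $G_D=D+G_DWD$.

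Let $\Pi_j$ project onto the layer $jr\le u_1<(j+1)r$. The matrix $W$ connects only equal or adjacent layers. Write $G^{[i,j]}$ for the Green's function of $D$ restricted to layers $i,\dots,j$.

The nonzero entries of $\Pi_iG^{[i,j]}\Pi_j$ and $\Pi_jG^{[i,j]}\Pi_i$ come from bridges. By (6), their $(\gamma/2)$-norms are at most $\beta_{j-i}$, where
$$\beta_n=C_1\sum_{z\in\mathbb Z^d:\ |z|\ge(n-1)r}e^{-\gamma|z|/2},\qquad \sum_{n\ge0}\beta_n<\infty.$$

Let $h_n$ be the supremum of the $(\gamma/2)$-norms of
$$\Pi_iG^{[i,j]},\quad \Pi_jG^{[i,j]},\quad G^{[i,j]}\Pi_i,\quad G^{[i,j]}\Pi_j$$
over all $D$ and all $j-i=n$. Then $h_0\le\beta_0$. For $j>i$, (7) gives
$$\begin{aligned}
\Pi_iG^{[i,j]}&=\Pi_iG^{[i,j-1]}+\Pi_iG^{[i,j]}\Pi_j\big(I+W\Pi_{j-1}G^{[i,j-1]}\big),\\
G^{[i,j]}\Pi_i&=G^{[i,j-1]}\Pi_i+\big(I+G^{[i,j-1]}\Pi_{j-1}W\big)\Pi_jG^{[i,j]}\Pi_i.
\end{aligned}$$
The same identities hold with the two ends exchanged. With $\kappa=\|W\|_{(\gamma/2)}$, they imply $h_n\le h_{n-1}+\beta_n(1+\kappa h_{n-1})$. Therefore
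$$1+\kappa h_n\le\prod_{m\le n}(1+\kappa\beta_m),$$
and $h=\sup_nh_n$ is finite.

Finally, let $D$ be supported in layers $i,\dots,j$. Removing layers one at a time gives
$$G_D=\sum_{m=i}^jG^{[m,j]}\Pi_m\big(I+W\Pi_{m+1}G^{[m+1,j]}\big),$$
where $G^{[j+1,j]}=0$. For any layer $l$,
$$\|\Pi_lG^{[m,j]}\Pi_m\|_{(\gamma/4)}\le h\,e^{-\gamma r(|l-m|-1)/4}.$$
Summing over $m$ bounds $\|\Pi_lG_D\|_{(\gamma/4)}$ independently of $l$ and $D$. This proves (b), with rate $\gamma/4$.

**(b)$\Rightarrow$(c).** A small change in $\theta$ preserves (b) with a smaller rate, so we may assume that all $e^{\theta_j}$ are rational. Suppose $x$ violates the box test of radius $n$, and let $\Pi$ project onto the box. Then $\Pi x=DW^\theta x$ for a gain matrix supported in the box. Solving gives
$$\Pi x=G_D^\theta W^\theta(I-\Pi)x.$$
By (b), $|x_o|\le C'e^{-\gamma n/2}$, with $C'$ independent of $n$ and $x$. For large $n$ this contradicts $|x_o|=1$.

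For the remaining steps we use the following *limit principle*. Let $A$ be local, and let $x^j\in[-1,1]^V$ satisfy $|x^j_{u_j}|\to1$. Suppose $|x^j|\le s_j|Ax^j|$ entrywise within distance $n_j$ of $u_j$, where $s_j\to1$ and $n_j\to\infty$. Translate $u_j$ to the origin and pass to a pointwise convergent subsequence. The limit is a bounded witness for $A$ whose maximum modulus, $1$, is attained at the origin.

**(c)$\Rightarrow$(d).** Normalize a bounded witness to have supremum norm $1$, and apply the limit principle. The limit violates every box test.

**(d)$\Rightarrow$(a).** If $\rho(W)\ge1$, then $sW^\theta$ has a finite witness for every $s>1$. Normalize these witnesses and let $s\downarrow1$. The limit principle contradicts (d).

**Proof of (2).** For every $\theta$ we have $\rho(W)=\rho(W^\theta)\le\rho_\infty(W^\theta)$. For the reverse inequality, take $\lambda_j$ strictly decreasing to $\rho(W)$. By the equivalences above, there are $\theta^{(j)}$ such that $W^{\theta^{(j)}}/\lambda_j$ has no bounded witness.

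We first show that these tilts are bounded. Put $A=W/\lambda_1$, and let $G_D$ now denote its Green's functions. Fix $\theta=\theta^{(j)}$, so that $A^\theta$ has no bounded witness.

Column $v$ of $G_D^\theta$ satisfies the witness inequality for $A^\theta$ everywhere except possibly at $v$. By (b) for $A$, its entries within any fixed distance of $v$ are bounded uniformly in $D$ and $v$. If these columns were not uniformly bounded, normalizing them and applying the limit principle would give a bounded witness. Hence
$$|G_D(u,v)|\le C_\theta\,e^{\theta\cdot(v-u)}.$$

For a lower bound, let $|u-v|\ge1$, and take a shortest path $u=p_0,\dots,p_m=v$ in the graph of $A$. Periodicity and irreducibility give $m=O(|u-v|)$. Let $D$ be the indicator of this path. Since $A_{p_ip_l}=0$ for $l>i+1$, Cramer's rule gives
$$|G_D(u,v)|=\frac{\prod_i|A_{p_ip_{i+1}}|}{\det(I-DA)}\ge e^{-C_2|u-v|}.$$
Here we bounded the determinant by the product of its absolute row sums, and $C_2$ depends only on $A$. Taking $v-u=\pm Ne_i$ and letting $N\to\infty$ gives $|\theta_i|\le C_2$.

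Pass to a subsequence with $\theta^{(j)}\to\theta^*$. Suppose $W^{\theta^*}/\lambda$ has a bounded witness for some $\lambda>\rho(W)$. Choose $s>1$ with $\lambda/s>\rho(W)$. By Lemma 2, applied at $W^{\theta^*}/\lambda$, the matrix $sW^{\theta^{(j)}}/\lambda$ has a bounded witness for large $j$. This is impossible once $\lambda_j<\lambda/s$. Thus $\rho_\infty(W^{\theta^*})\le\rho(W)$. ∎

### A.4 Proof of Proposition 1

**(i)** Write $(f_t,g_t,z_t)$ for the coordinates of a vector $x$ at location $t$. With $a=3/5$ and $b=1/2$, define $Wx=(f',g',z')$ by
$$z'_t=f_t+g_t,\qquad f'_{t+1}=af_t+bz_t,\qquad g'_{t-1}=ag_t-bz_t.$$
This matrix is irreducible. Since $a+b>1$, the constant vector $(1,0,1)$ is a witness for $W^\theta$ when $\theta\ge0$. The constant vector $(0,1,-1)$ is a witness when $\theta\le0$.

Suppose $W$ had a finite witness. For each $t$ there is $\beta\in[-b,b]$ with $bz_t=\beta(f_t+g_t)$, and so
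$$|f_{t+1}|\le(a+\beta)|f_t|+|\beta||g_t|,\qquad |g_{t-1}|\le(a-\beta)|g_t|+|\beta||f_t|.$$
If $|f_t|\le|g_{t-1}|$, these inequalities imply
$$|f_{t+1}|\le\left(\frac{a^2-\beta^2}{1-|\beta|}+|\beta|\right)|g_t|\le c|g_t|.$$
Here $c<1$ can be chosen independently of $\beta$, because $a^2<\frac12\le\beta^2+(1-|\beta|)^2$.

Induction from the left of the support gives $|f_{t+1}|\le c|g_t|$ for all $t$. By symmetry, $|g_t|\le c|f_{t+1}|$. So $f=g=0$, and then $z=0$, a contradiction.

Replacing $W$ by $sW$ replaces $(a,b)$ by $(sa,s^2b)$ in this argument, which still works for $s$ slightly above $1$. Hence $\rho(W)<1$.

**(ii)** Group $r$ consecutive locations into a block. Then $W$ is block tridiagonal, with blocks $W_-,W_0,W_+$ below, on and above the diagonal. For a gain matrix $D$ on one block, put
$$\Delta_D(X)=\det\big(I-D(W_0+X)\big),\qquad F_D(X)=W_-\big(I-D(W_0+X)\big)^{-1}DW_+.$$
Consider gains $D_1,\dots,D_m$ on consecutive blocks, and perturbations $E_1,\dots,E_m$ of the diagonal blocks. When the pivots are nonsingular, block elimination gives
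$$\det\big(I-D(W+E)\big)=\prod_{t=1}^m\Delta_{D_t}(X_t+E_t),\qquad X_1=0,\quad X_{t+1}=F_{D_t}(X_t+E_t).\tag{8}$$

A *trap* is a finite union $\mathcal U$ of closed rational cubes in matrix space, containing $0$, such that
$$\Delta_D(X)>0\quad\text{and}\quad F_D(X)\in\operatorname{int}\mathcal U$$
for all $X\in\mathcal U$ and all $D$. We show that a trap exists if and only if $\rho(W)<1$. This equivalence does not require $W$ to be rational.

By compactness, a trap for $W$ is also a trap for $sW$ for some $s>1$. Equation (8) with $E=0$ then shows that $sW$ is safe.

Conversely, let $\rho(W)<1$. By Lemma 2, choose a rational $\eta>0$ such that all perturbations of the diagonal blocks with entries of modulus at most $2\eta$ are safe. Let $\mathcal S$ be the set of all $X_t$ arising in (8) from perturbations of size at most $\eta$.

For such a perturbed matrix, adding $e$ to an entry $(v,u)$ within a block multiplies the determinant by $1-eG(u,v)$, where $G$ is its Green's function. This factor cannot vanish for $|e|\le\eta$, so $|G(u,v)|<1/\eta$. Now $X_{t+1}=W_-G_{tt}W_+$, where $G_{tt}$ is the last diagonal block of the Green's function on blocks $1,\dots,t$. Hence $\mathcal S$ is bounded.

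Let $\mathcal U$ be the union of all closed cubes of the $\eta$-grid that meet $\mathcal S$. Then $\mathcal S\subseteq\operatorname{int}\mathcal U$. Each $X\in\mathcal U$ has the form $X_t+E_t$ with $E_t$ of size at most $\eta$. So $\Delta_D(X)$ is a ratio of positive determinants, and $F_D(X)\in\mathcal S$. Thus $\mathcal U$ is a trap.

For rational $W$, being a trap is a first-order statement over the reals with rational coefficients, and is decidable (Tarski, 1951). The algorithm tests all candidates in turn. ∎

### A.5 Proof of Theorem 2

We first reduce to irreducible matrices, using the decomposition of periodic graphs of Karp et al. (1967) and Kosaraju & Sullivan (1988).

**Lemma 3.** *Every local $W$ has the same principal minors as a direct sum of translates of finitely many irreducible local matrices on lattices of dimensions between $0$ and $d$. The summands are principal submatrices of $W$, and their index sets can be computed from its zero pattern.*

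*Proof.* Form a directed multigraph on the $q$ types. It has one edge for each translation class of nonzero entries, labeled by its displacement.

In each weakly connected component, delete every edge that belongs to no nonnegative circulation within that component with total displacement zero. This is a linear programming test. Repeat until nothing changes. A cycle in the graph on $V$ projects to such a circulation, so no edge of a cycle is ever deleted. The principal minors are therefore unchanged.

Each final component that has edges carries a strictly positive integer circulation with zero displacement. An Euler tour of this circulation lifts to a closed walk through any chosen lift of any edge. So the weak components of the remaining graph on $V$ are exactly the strong components of the original graph.

To describe them, shift the locations of the types so that a spanning tree of each final component has zero displacements. The other displacements of that component generate a lattice $\Gamma\subseteq\mathbb Z^d$, and its lifts are indexed by the cosets of $\Gamma$. A basis of $\Gamma$ identifies each lift with a ground set of dimension $\operatorname{rank}\Gamma$. ∎

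By Lemma 1, $\rho(W)$ is the maximum of $\rho$ over the summands. For each rational summand, there is a search that halts exactly when $\rho<1$:

- in dimension $0$, check that the finitely many determinants in (1) are positive;
- in dimension $1$, use Proposition 1(ii);
- in higher dimensions, enumerate the tests in Theorem 1(c).

Running these searches in parallel over all rational local kernels gives the list in (ii).

For rational $\lambda>0$, the same searches applied to $W/\lambda$ confirm $\rho(W)<\lambda$ whenever it holds. The inequality $\rho(W)>\lambda$ is confirmed by finding a negative determinant in (1) for $W/\lambda$. Together with $\rho(W)\ge0$, this gives upper and lower bounds converging to $\rho(W)$, and proves (i).

It remains to identify the closure. Validity is a closed condition by (1). Conversely, let $\rho(W)\le1$ and $0<t<1$, and choose $s>1$ with $st<1$. Apply Lemma 2 to the summands of $stW$, using continuity for those of dimension $0$. Every rational local $W'$ that has the zero pattern of $W$ and is sufficiently close to $tW$ then has $sW'$ safe. So $(I-W')/2$ is listed. Letting $t\uparrow1$ proves density. ∎

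### A.6 Proof of Theorem 3

Choose $s>1$ with $sW$ safe. Identify a pattern $\sigma$ with the gain matrix $D=\operatorname{diag}(\sigma)$, extended by zero. Adding gain $t$ at a new item $u$ multiplies $\det(I-DW)$ by $1-t\,m_D(u)$, where
$$m_D(u)=(W+WG_DW)_{uu}.$$
This factor is nonzero for $|t|\le s$. By (1),
$$\Pr(u\in Y\mid\sigma)=\frac{1-m_D(u)}2,\qquad |m_D(u)|<\frac1s.\tag{9}$$

By Lemma 3 and (1), the process is an independent product over irreducible summands. Distances within a summand are comparable to the original distances, up to multiplicative and additive constants. So it suffices to prove (3) for irreducible $W$. Dimension $0$ is immediate.

*Dimension at least two.* Let $\Pi$ project onto the items farther than $n$ from $u$, and put $D'=(I-\Pi)D$. By (7),
$$m_D(u)-m_{D'}(u)=\big(W(I+G_{D'}W)\,\Pi\,G_DW\big)_{uu}.$$
Tilting does not change diagonal entries, so we use the tilt of Theorem 1(b). Row $u$ of $W(I+G_{D'}W)\Pi$ then has $\ell^1$ norm exponentially small in $n$, and the entries of $G_DW$ are uniformly bounded. The two patterns in (3) give the same $D'$, which proves (3).

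*Dimension one.* Use the trap $\mathcal U$ of Section A.4. Let $\nu(X)$ be the vector of all minors of $X$, including the empty minor $1$. There is a linear map $T_D$ such that
$$T_D\nu(X)=\Delta_D(X)\,\nu(F_D(X)).$$
Indeed, by the Schur complement formula, each coordinate on the right is a minor of
$$\begin{pmatrix}I-D(W_0+X)&-DW_+\\W_-&0\end{pmatrix}.$$
The Laplace and Cauchy–Binet expansions express such a minor as a linear combination of minors of $X$.

Let $\mathcal C$ be the convex cone generated by $\nu(\mathcal U)$. It is closed and pointed, since $\mathcal U$ is compact and one coordinate of $\nu$ equals $1$.

If $X\in\operatorname{int}\mathcal U$, then $\nu(X)\in\operatorname{int}\mathcal C$. Otherwise a nonzero supporting functional would give a linear combination of minors that is nonnegative near $X$ and zero at $X$. This polynomial is affine in each entry, so its value at $X$ is its average over a small cube centered there. It therefore vanishes identically, contradicting the linear independence of the minors.

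The values $F_D(X)$, over all $D$ and $X\in\mathcal U$, form a compact subset of $\operatorname{int}\mathcal U$. Hence all the $T_D$ map $\mathcal C\setminus\{0\}$ into one set of finite diameter $\Delta$ in Hilbert's projective metric. By Birkhoff (1957), they contract this metric by the factor $\tanh(\Delta/4)<1$.

By (8), $\det(I-DW)$ is the empty-minor coordinate of $T_{D_m}\cdots T_{D_1}\nu(0)$. Suppose two patterns differ only at distance more than $n$ to the left of $u$. The vectors entering the block of $u$ are then exponentially close in the projective metric. The conditional odds of $u\in Y$ are a ratio of two positive linear functionals of that vector, so the log-odds are exponentially close too. Reflection handles changes on the right, and the triangle inequality gives (3).

*Algorithms.* Order the items and write $\Pr(Y)$ as a product of conditional probabilities. By (9), these are bounded away from $0$ and $1$, so (3) also controls their logarithms.

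For (i), keep only the conditioning within distance $n=O_K(\log(2M/\delta))$. Each factor and its logarithm then have error at most $\delta/M$. Each factor is a ratio of determinants of size $O_K(n^d)$. Summing logarithms, or sampling sequentially, gives the stated bounds.

For (ii), cut the box into cells of side $n$, allowing smaller cells at the far faces. Dropping the conditioning outside an item's cell changes its log-factor by $O_K(e^{-\gamma j})$, where $j$ is its distance to the other cells. These errors sum to $O_K(M/n)$. Thus, uniformly in $\sigma$,
$$\log\Pr(\sigma)=\sum_{\text{cells }\Lambda}\log\Pr(\sigma_\Lambda)+O_K(M/n).$$
Take $n$ to be a large enough multiple of $1/\delta$, and optimize each cell by enumeration, including the scores. Under a cardinality constraint, record the best pattern of each size in each cell and combine the cells by dynamic programming. ∎

### A.7 Proof of Theorem 4

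Write $L_{ij}=a_i^\top b_j$ with $a_i,b_j\in\mathbb R^k$. For an ordered tuple of items, put
$$p(i_1,\dots,i_m)=\frac{\det(L_{i_\alpha i_\beta})_{\alpha,\beta\le m}}{\det(I+L)}.$$
This function is symmetric and nonnegative. It vanishes when an item repeats or when $m>k$. Let $\mu_i=\Pr(i\in Y)$, so that $\sum_i\mu_i\le k$. Items with $\mu_i=0$ receive zero rows in $B$ and are ignored below.

*Step 1: group similar items.* Define the probability vector $\phi_i=(p(i,S)/\mu_i)_S$, indexed by subsets $S$. By Cauchy–Binet, $p(i,S)$ is a bilinear function of $(a_i,b_i)$ whose coefficients depend only on $S$ and $L$. Summing over $S$ shows that $\mu_i$ is bilinear too. In particular, the $\phi_i$ lie in a subspace of $\ell^1$ of dimension at most $k^2$.

By Auerbach's lemma, this subspace has linear coordinates $g_j$ satisfying
$$\max_j|g_j(\phi)|\le\|\phi\|_1\le\sum_j|g_j(\phi)|.$$
Put $\delta=\varepsilon/(4k)$ and $T=\lceil k^2/\delta\rceil$. Group the items according to the signs of
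$$\mu_i\big(g_j(\phi_i)-h/T\big),\qquad h=-T,\dots,T,$$
for all $j$. Two items $i,i'$ in the same group satisfy $\|\phi_i-\phi_{i'}\|_1\le\delta$.

These expressions are $O(k^5/\varepsilon)$ quadratic polynomials evaluated at $(a_i,b_i)\in\mathbb R^{2k}$. A family of at most $m$ quadratics in $v\le m$ variables has at most $(c_1m/v)^v$ sign patterns, zeros included, for an absolute constant $c_1$ (Warren, 1968; Pollack & Roy, 1993). So there are at most $(c_2k^4/\varepsilon)^{2k}$ groups.

Split each group uniformly at random into $J=\lceil k^2/\varepsilon\rceil$ classes. On average, $Y$ contains two items of one class with probability at most $\binom k2/J\le\varepsilon/2$. Fix a splitting that meets this bound. The number $N$ of nonempty classes satisfies the bound in the theorem.

*Step 2: average within classes.* Let $f_m(i_1,\dots,i_m)=p(i_1,\dots,i_m)/\prod_\alpha\mu_{i_\alpha}$, and define
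$$\|f\|=\sum_{m=0}^k\frac1{m!}\|f_m\|_{L^1(\mu^m)}.$$
Let $E_\alpha$ average coordinate $\alpha$ over its class, with weights proportional to $\mu$. Put $\bar f_m=E_1\cdots E_mf_m$. Each $E_\alpha$ is an $L^1$ contraction, so telescoping and symmetry give
$$\|f-\bar f\|\le\sum_{m=1}^k\frac{\|f_m-E_1f_m\|_{L^1(\mu^m)}}{(m-1)!}=\sum_i\mu_i\|\phi_i-\bar\phi_i\|_1\le k\delta.$$
Here $\bar\phi_i$ is the weighted average of $\phi$ over the class of $i$.

*Step 3: choose representatives.* Independently choose one item from each class, with probability proportional to $\mu$. Let $\pi(i)$ be the representative of the class of $i$, and put
$$f'_m(i_1,\dots,i_m)=f_m(\pi(i_1),\dots,\pi(i_m)).$$
On tuples whose classes are distinct, the expected norm of $f'-\bar f$ equals the norm of $f-\bar f$ on those tuples. On the other tuples, $f'=0$ and $f$ has total mass at most $\varepsilon/2$. Some choice of representatives therefore satisfies
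$$\|f-f'\|\le2k\delta+\varepsilon/2=\varepsilon.$$

Let $C$ be the principal submatrix of $L$ on these representatives, and set $B_{i,\pi(i)}=\sqrt{\mu_i/\mu_{\pi(i)}}$. For $L'=BCB^\top$,
$$p'(Y):=\frac{\det(L'_Y)}{\det(I+L)}=f'(Y)\prod_{i\in Y}\mu_i.$$
Thus $\|p'-\mathbb P_L\|_1\le\varepsilon$. Normalizing $p'$ gives $\mathbb P_{L'}$ and moves it by at most $\varepsilon$ in $\ell^1$. Hence $d_{\rm TV}(\mathbb P_L,\mathbb P_{L'})\le\varepsilon$. ∎
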